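\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\att}{\mathrm{ATT}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\TC}{\mathrm{TC}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\textsc{Learning Persuasion and Backlash from Panel Data:\\[2pt]
A Sharp Threshold and Minimax Rates}}

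\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
Difference-in-differences identifies the net share of people moved by a message. To turn this share into a persuasion rate or a probability of necessity, Jun and Lee assume that nobody is moved the other way. We show that backlash can be measured instead. We study a panel of binary responses whose probabilities add an arbitrary calendar effect to functions of a latent state, with transitory shocks shared by both potential responses. The state is a stationary continuous-time Markov process of unrestricted dimension. It combines reversible motion of any speed with other revisions that arrive at rate at most $\kappa$ per wave. Suppose that a person's untreated attitude determines the direction of her reaction, as it does when attitudes are two-valued. Then an infinite pre-treatment history and one post-treatment wave identify the joint distribution of the potential responses throughout the model if and only if $\kappa<\pi$. For nondegenerate models with two-valued attitudes that change only at revisions, we also determine the cost of finite data. With $L$ pre-treatment waves, the widest identified set has width $\rho^L$ up to powers of $L$. With $n$ units and $\log n\ll L\le n^{o(1)}$, the minimax error is $n^{-\beta/2+o(1)}$. The constants $\rho,\beta\in(0,1)$ are conformal invariants that depend only on $\kappa$, and $1-\kappa\le\beta\le1-\kappa/\pi$.

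\section{Introduction}

Anyone who has tried to win an argument knows that it can harden the listener. How often this happens is disputed. \citet{LRL} reported that mixed evidence polarizes its readers, whereas \citet{GC} found little backlash in three large experiments. An average effect cannot settle the matter. If an endorsement raises a party's vote by five points, did it win over five percent of the audience? Or did it win fifteen and lose ten?

\citet{JL} bring such questions into difference-in-differences (DID) designs. Their forward persuasion rate is the share of the treated who take the target action, among those who would not have taken it otherwise. Their backward rate is the share of observed target actions that exposure caused. They identify both under parallel trends and the assumption that there is no backlash. Without that assumption their formulas give lower bounds, which can be zero even when many people are persuaded. This paper asks when data can take the place of the assumption.

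We start from a feature of the backward rate that Jun and Lee emphasize: it conditions on an observed group, the treated units who take the action. In a panel we can look up what the members of this group did one, two, or more waves before exposure. What they would have done today without exposure is the missing term of the same sequence, the one at lag zero. Ordinary DID does not supply it, because a group selected on its current response regresses toward the mean as we look back. The question is whether that regression can be undone.

We answer the question in a two-way linear probability model whose unit effect drifts over time. The unit effect and the reaction to treatment are unknown functions of a latent state, which follows a stationary Markov process in continuous time. Calendar effects are arbitrary, and transitory shocks are shared by the two potential responses. The state may move reversibly at any speed. It may also undergo arbitrary revisions, at a rate of at most $\kappa$ per wave. We impose no bound on its dimension and no completeness condition.

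Our first result is a sharp threshold. If $\kappa<\pi$, an infinite pre-treatment history and one post-treatment wave identify the average reaction at each level of the current untreated attitude. When the attitude determines the direction of the reaction, this identifies both persuasion rates and the share of backlash. That condition includes no backlash as a special case, and it is compatible with every joint distribution of the two potential responses. It can be dropped if the reaction function is constant over an infinite follow-up. At $\kappa=\pi$ the first conclusion fails: we give two models with the same observed histories and forward rates of about $0.42$ and $0.58$.

Our other two results concern finite data. They are proved for two-valued attitudes that change only at revisions, with the serial covariance and the denominators of the rates bounded away from zero. With $L$ pre-treatment waves, the worst-case identified set shrinks geometrically, and we find the exact ratio. With $n$ units and $\log n\ll L\le n^{o(1)}$, the minimax error is a power of $n$, and we find the exact exponent. It tends to $1/2$ as $\kappa\to0$ and to zero as $\kappa\to\pi$. Weighted sums of lagged second and third moments attain both rates. The lower bounds apply to procedures that use entire response histories.

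The approach has costs. It needs an individual panel, whereas \citet{JL} need only cell shares. The law of motion of the state must not depend on calendar time or on treatment. A finite panel gives bounds, and these depend on a value of $\kappa$ that the researcher supplies.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setup} sets out the model. Section~\ref{sec:id} establishes the threshold. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:rates} gives the optimal rates. Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{A Motivating Application and Related Literature}\label{sec:lit}

\subsection{Newspaper Endorsements}
\citet{LL} follow a panel of British voters across the 1997 election, before which several newspapers switched their support to Labour. A reader who leaned Conservative may have been won over. A reader who leaned Labour may have distrusted the party's new allies and left. DID measures the difference between these two flows. Panels with many earlier interviews are the setting in which our results can separate them. A single cross-section of cohorts, as in the curriculum application of \citet{JL}, does not suffice. This paper is theoretical and reanalyzes neither data set.

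\subsection{Persuasion Rates and Joint Distributions of Potential Outcomes}
The persuasion rate is due to \citet{DK}, and \citet{JL23} give its causal formulation. The backward rate is the probability of necessity of \citet{Pearl}. Without monotonicity, marginal distributions generally only bound such parameters \citep{HSC,TP}. \citet{Callaway} tightens bounds on distributional effects by assuming that serial dependence in a panel is stable.

Several routes to point identification are known. \citet{CHH} use a factor structure, and \citet{AB} use time-invariant random coefficients. \citet{SK} use proxies for the response type, and \citet{WM} use several experiments that share a transition from untreated to treated outcomes. The closest papers are \citet{Shin} and \citet{Ishimaru}, both of which cover hidden Markov models. Shin identifies the joint distribution when the potential outcomes are independent given a latent variable. Ishimaru identifies average effects conditional on latent heterogeneity. For discrete outcomes, \citet{AK} identify type-specific effects in a finite mixture of Markov chains.

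These last three papers recover the latent structure, so they need rank or completeness conditions that tie its size to the richness of the observations. We do not recover the state. It may be infinite-dimensional, and parts of it may never affect untreated responses. The approaches are not nested, since those papers work with few periods and allow nonstationary dynamics.

\subsection{Response Uncertainty, Aliasing, and Extrapolation}
Extrapolating serial dependence to lag zero is a classical way to separate true change from response error \citep{Coleman,Heise}. We apply that idea to the dependence between a treated and an untreated response. The constant $\pi$ is familiar from the aliasing problem for finite-dimensional generators \citep{Cuthbert,Phillips,SS}, and \citet{HS} show that reversibility removes aliasing when the state is observed. Carlson's theorem lets us combine the two cases for a hidden state.

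Harmonic measure is known to govern the stability of analytic continuation \citep{Trefethen}. Our lower bounds use duality in the manner of \citet{DL} and of \citet{PSW}, who combine it with complex analysis. The additional work here is to realize the dual solutions as stationary Markov models in which whole response histories are hard to tell apart.

\section{The Setup and Parameters}\label{sec:setup}

\subsection{Persuasion Rates and Types}
We use the notation of \citet{JL}. Waves occur at integer dates. Unit $i$ is first treated at date $S_i$, and $S_i=\infty$ marks the never treated. The binary potential responses at date $r$ are $Y_{ir}(s)$ and $Y_{ir}(\infty)$, and we observe $Y_{ir}=Y_{ir}(S_i)$.

Fix a treated cohort $s$ and a date $t=s+j$ with $j\ge0$. The data reveal the distribution of $(Y_{ir}:s-L\le r\le t)$ in cohort $s$ and among the never treated, where $2\le L\le\infty$. Write $\mu_{g,r}:=\Pr(Y_{ir}=1\mid S_i=g)$ for $g\in\{s,\infty\}$. All other probabilities are conditional on $S_i=s$ unless stated otherwise. Let $\tau:=\Pr\{Y_{it}(\infty)=1\}$ and $\att:=\mu_{s,t}-\tau$. The treatment-persuadable share is
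\[
\TP:=\Pr\{Y_{it}(s)=1,\ Y_{it}(\infty)=0\}.
\]
The treatment-contrarian, already-persuaded, and never-persuadable shares are then
\begin{equation}\label{eq:types}
\TC=\TP-\att,\qquad \AP=\mu_{s,t}-\TP,\qquad \NP=1-\tau-\TP.
\end{equation}
We assume that $\mu_{s,t}>0$ and $\tau<1$. The forward and backward persuasion rates are
\begin{equation}\label{eq:rates}
\theta^{(F)}:=\frac{\TP}{1-\tau},\qquad \theta^{(B)}:=\frac{\TP}{\mu_{s,t}}.
\end{equation}
No backlash means $\TC=0$. We do not impose it.

\subsection{Attitudes and Their Revision}
Each unit has a latent state $U_i=\{U_{iu}:u\in\mathbb R\}$ with values in an unknown standard Borel space. The state can hold permanent traits, current opinions, and memories.

\begin{assumption}[Two-Way Response Model]\label{a:resp}
There are unknown constants $\gamma_r$ and measurable functions $\alpha$ and $\delta_{s,r}$, with $\delta_{s,r}=0$ for $r<s$, such that
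\begin{align*}
Y_{ir}(\infty)&=\one\{\varepsilon_{ir}\le\gamma_r+\alpha(U_{ir})\},\\
Y_{ir}(s)&=\one\{\varepsilon_{ir}\le\gamma_r+\alpha(U_{ir})+\delta_{s,r}(U_{ir})\}.
\end{align*}
Both thresholds lie in $[0,1]$. The shocks $\varepsilon_{ir}$ are uniform on $(0,1)$, independent across waves, and independent of $(U_i,S_i)$.
\end{assumption}

We call $A:=\alpha(U_{it})$ the \emph{attitude} and $\Delta:=\delta_{s,t}(U_{it})$ the \emph{reaction}. With $x_+:=\max(x,0)$, Assumption~\ref{a:resp} gives $\TP=\Exp\Delta_+$. The reaction function may change freely with cohort and date. The state itself is not moved by treatment. When $t=s$, this last restriction matters only for the date of exposure, because no later wave is needed.

\begin{assumption}[Revision Rate at Most $\kappa$]\label{a:markov}
Among the never treated, $U_i$ is stationary. In cohort $s$, it is a stationary Markov process with marginal law $\nu$. Its transition semigroup $(P_u)_{u\ge0}$ is strongly continuous on $L^2(\nu)$ and has generator
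\[
G=G_0+\kappa(J-I),
\]
where $\kappa>0$, $G_0$ generates a Markov semigroup that is reversible with respect to $\nu$, and $J$ is a Markov kernel that preserves $\nu$.
\end{assumption}

The reversible part covers stationary birth-and-death chains, scalar diffusions, and mixtures of these over permanent types. Its speed is unrestricted. The second part describes revisions that arrive at Poisson rate $\kappa$ and change the state according to $J$. Since $J$ may leave the state where it is, $\kappa$ is only an upper bound. Any stationary jump process with intensities at most $\kappa$ qualifies with $G_0=0$, however those intensities vary across people and states. For the same reason, the class of models grows with $\kappa$.

The law of the state may differ between the two groups, so selection on permanent traits is allowed. Stationarity rules out adoption that is timed to temporary movements of the state. We normalize $\Exp\{\alpha(U_{ir})\mid S_i=\infty\}=0$. Then $\gamma_r=\mu_{\infty,r}$, and parallel trends hold under the identity link:
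\begin{equation}\label{eq:pt}
\tau=\mu_{s,s-1}+\mu_{\infty,t}-\mu_{\infty,s-1}.
\end{equation}

\subsection{The Direction of the Reaction}
A single treated response reveals only conditional means of the reaction. The next assumption links those means to the type shares.

\begin{assumption}[Attitude Determines Direction]\label{a:dir}
For some unknown Borel set $\mathcal A$, almost surely $\Delta\ge0$ when $A\in\mathcal A$ and $\Delta\le0$ when $A\notin\mathcal A$.
\end{assumption}

No backlash is the case $\mathcal A=\mathbb R$. Polarization, in which sympathizers move toward the message and opponents move away, is the case of a half-line. The size of the reaction, which may be zero, can depend on the whole state. Another special case is the following.

\begin{assumption}[Two-Valued Attitudes]\label{a:two}
For some unknown $\underline a<\overline a$, almost surely $A\in\{\underline a,\overline a\}$ and $A+\Delta\in[\underline a,\overline a]$.
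\end{assumption}

Here each person is an opponent or a supporter and responds with error, and exposure can move her either way. Assumption~\ref{a:dir} holds with $\mathcal A=\{\underline a\}$. Taking all thresholds in $\{0,1\}$ shows that Assumption~\ref{a:two} permits any values of the four type shares.

\section{Identification Through Lagged Responses}\label{sec:id}

We call a quantity identified if it takes the same value in any two models that satisfy the stated assumptions and generate the same data. The two models may have different state spaces and different values of $\kappa$. Let $\overline\Delta(a):=\Exp(\Delta\mid A=a)$.

\begin{theorem}[Identification of Persuasion and Backlash]\label{t:id}
Suppose that Assumptions~\ref{a:resp} and~\ref{a:markov} hold for some $\kappa<\pi$, and that $L=\infty$.
\begin{enumerate}
\item[(a)] The pre-treatment waves and wave $t$ identify the distribution of $A$ and, almost everywhere, the function $\overline\Delta$. Moreover,
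\begin{equation}\label{eq:bound}
\TP\ \ge\ \Exp\{\overline\Delta(A)_+\}\ \ge\ \att_+,
\end{equation}
and the first inequality is an equality if and only if Assumption~\ref{a:dir} holds. Under that assumption, all four type shares and both persuasion rates are identified.
\item[(b)] If $\delta_{s,r}=\delta_{s,t}$ for all $r\ge t$ and all these waves are observed, then the joint distribution of $(A,\Delta)$ is identified. The type shares and both rates are then identified without Assumption~\ref{a:dir}.
\end{enumerate}
\end{theorem}

The last term in \eqref{eq:bound} is the numerator of the lower bounds in \citet{JL}. The middle term is strictly larger whenever $\overline\Delta(A)$ takes both signs with positive probability. If the theorem applies to every eligible cohort, their event-study rates are identified as well. One averages the numerators and denominators in \eqref{eq:rates} with the cohort shares as weights.

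To see why the theorem holds, consider the covariance between the treated response $Y_{it}$ and the untreated response $k$ waves earlier. Calendar effects and transitory shocks drop out of it. It is observed for $k>j$, and its latent counterpart at $k=0$ is $\operatorname{Cov}(A,A+\Delta)$. Assumption~\ref{a:markov} makes it an analytic function of the lag that oscillates at frequency at most $\kappa$. When $\kappa<\pi$, such a function is determined by its values at large integers. The same argument applies to higher moments.

\begin{theorem}[Sharpness of the Threshold]\label{t:pi}
Let $\kappa\ge\pi$. There are two models that satisfy Assumptions~\ref{a:resp}--\ref{a:two} with $G_0=0$ and generate the same distribution of $(Y_{ir})_{r\in\mathbb Z}$ in each group, but have
\[
\theta^{(F)}=\frac12-\frac1{4\pi}
\qquad\text{and}\qquad
\theta^{(F)}=\frac12+\frac1{4\pi},
\]
respectively. In both models, $\theta^{(B)}=\theta^{(F)}/3$ and $\att=0$.
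\end{theorem}

Thus part (a) of Theorem~\ref{t:id} cannot be extended even to the boundary. In these examples, people remember their former opinions, and their reaction depends on that memory in an oscillating way. The oscillation is invisible at every positive integer lag but not at lag zero.

\begin{remark}[Shared Shocks]
Suppose that the treated response has its own uniform shock, which may depend on $\varepsilon_{ir}$ in any way, with the pairs of shocks independent across waves and of $(U_i,S_i)$. The distribution of the data is unchanged, and $\TP\ge\Exp\Delta_+$. Hence the inequalities in \eqref{eq:bound} still hold, and a finding of backlash does not rest on the shocks being shared.
\end{remark}

\subsection{Other Links}
Assumption~\ref{a:resp} corresponds to the identity link. Other links can be handled when the binary response is obtained from a recorded continuous score $W_{ir}$. Calendar effects may then be arbitrary increasing transformations, as in \citet{AI}.

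\begin{corollary}[Observed Scores]\label{c:score}
Let Assumption~\ref{a:markov} hold for some $\kappa<\pi$. In place of Assumption~\ref{a:resp}, suppose that $W_{ir}(\infty)=\chi_r\{v(U_{ir})\}$, where each $\chi_r$ is strictly increasing and $v(U_{ir})$ has a continuous distribution function, and that $W_{it}(s)$ is a function of $U_{it}$. All these functions are unknown. If $W_{it}(s)$ and all $W_{ir}(\infty)$ with $r<s$ are observed in cohort $s$, then the joint distribution of $W_{it}(s)$ and the within-cohort rank of $W_{it}(\infty)$ is identified. If also $Y_{it}(\cdot)=\one\{W_{it}(\cdot)>w\}$ for a known $w$, then any restriction that identifies $\tau$ identifies all four type shares.
\end{corollary}

Parallel trends under any known link is such a restriction \citep[Theorem~1]{JL}. The corollary places no condition on the direction of reactions.

\section{Estimation via Extrapolation Weights}\label{sec:est}

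With two-valued attitudes, three functions of the lag are enough. Let $\dot\alpha:=\alpha-\Exp A$ and, for $u\ge0$, define
\begin{align*}
c_1(u)&:=\Exp\{\dot\alpha(U_{i0})\,(\alpha+\delta_{s,t})(U_{iu})\},\\
c_2(u)&:=\Exp\{\dot\alpha(U_{i0})\,\dot\alpha(U_{iu})\},\\
c_3(u)&:=\Exp\{\dot\alpha(U_{i0})\,\dot\alpha(U_{iu})\,\dot\alpha(U_{i,u+1})\}.
\end{align*}
Write $\dot Y_{ir}:=Y_{ir}-\mu_{s,r}$. Since shocks are independent across waves,
\begin{equation}\label{eq:obs}
\begin{gathered}
c_1(k)=\Exp(\dot Y_{i,t-k}\dot Y_{it}),\qquad
c_2(k)=\Exp(\dot Y_{i,s-1-k}\dot Y_{i,s-1}),\\
c_3(k)=\Exp(\dot Y_{i,s-2-k}\dot Y_{i,s-2}\dot Y_{i,s-1}).
\end{gathered}
\end{equation}
The first equality holds for integers $k>j$, and the others for $k\ge1$. All three moments are observed when $j<k\le L-2$.

A \emph{weight polynomial} is a real polynomial of the form $f(\lambda)=1-\sum_{k=j+1}^{D}w_k\lambda^k$. Let $\disc$ be the closed unit disc in the complex plane, and put
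\[
\lambda_z:=e^{\kappa(z-1)},\qquad K:=\{\lambda_z:z\in\disc\}\subset\disc,\qquad \|f\|_K:=\max_{\lambda\in K}|f(\lambda)|.
\]

\begin{theorem}[Extrapolation Formula]\label{t:formula}
Suppose that Assumptions~\ref{a:resp}, \ref{a:markov}, and~\ref{a:two} hold and that $c_2(1)\ne0$. Let $d:=c_3(0)/c_2(1)$ and $b:=\{d^2+4c_2(0)\}^{1/2}$. Then
\begin{equation}\label{eq:TP}
\TP=\frac{b+d}{2b}\,\att+\frac{c_2(0)-c_1(0)}{b}.
\end{equation}
If also $G_0=0$, then every weight polynomial satisfies
\begin{equation}\label{eq:bias}
\Bigl|c_l(0)-\sum_{k=j+1}^Dw_kc_l(k)\Bigr|\le\frac{\|f\|_K}4,\qquad l=1,2,3.
\end{equation}
For $j=0$ and $\kappa<\pi/2$, the choice $f(\lambda)=(1-\lambda e^\kappa\cos\kappa)^D$ has $\|f\|_K\le(\sin\kappa)^D$.
\end{theorem}

For example, take $\kappa=0.3$, so that up to about a quarter of the cohort revises between waves. With $j=0$ and $D=3$, the weights are approximately $(3.87,-4.99,2.14)$. In the population they recover each $c_l(0)$ to within $0.0065$, whatever the state space.

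To state uniform results, fix $\kappa\in(0,\pi)$ and $\eta\in(0,1/16]$. Let $\mathcal M$ be the class of models that satisfy Assumptions~\ref{a:resp}, \ref{a:markov}, and~\ref{a:two} with $G_0=0$ and
\begin{equation}\label{eq:class}
|c_2(1)|\ge\eta,\qquad\mu_{s,t}\ge\eta,\qquad1-\tau\ge\eta.
\end{equation}
The three quantities in \eqref{eq:class} are observable. Collect the required moments in
\[
\vartheta:=\bigl(c_1(0),c_2(0),c_3(0),c_2(1),\mu_{s,t},\tau\bigr).
\]
Because $c_2(0)\ge|c_2(1)|$, this vector lies in the set $\Theta\subset[-1,1]^6$ defined by \eqref{eq:class} and $c_2(0)\ge\eta$. The set $\Theta$ is a union of two disjoint compact boxes. By \eqref{eq:rates} and \eqref{eq:TP}, each persuasion rate is a smooth function of $\vartheta$ near $\Theta$, and hence a Lipschitz function on $\Theta$.

The estimator has three steps. First, compute the sample analogs of $\mu_{s,t}$, \eqref{eq:pt}, and \eqref{eq:obs}. Second, estimate $c_l(0)$ by $\sum_kw_k\widehat c_l(k)$. Third, move the resulting $\widehat\vartheta$ to a nearest point of $\Theta$, and evaluate \eqref{eq:TP} and \eqref{eq:rates}.

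\begin{remark}[Confidence Intervals]
For fixed weights, $\widehat\vartheta$ is a smooth function of finitely many sample means. Take a joint confidence box for its probability limit, widen the first three coordinates by $\|f\|_K/4$ on each side, and intersect with $\Theta$. By \eqref{eq:bias}, the image of this set covers the persuasion rate whenever the box covers its target. The result can be reported for a range of values of $\kappa$, in the spirit of \citet{RR}.
\end{remark}

\section{The Limits of Short Panels and Finite Samples}\label{sec:rates}

For $\kappa<\pi$, the map $z\mapsto\lambda_z$ is one-to-one on a neighborhood of $\disc$. Hence $K$ is bounded by an analytic Jordan curve, and the origin lies outside it. As $\kappa$ grows, $K$ wraps around the origin, and it encloses the origin at $\kappa=\pi$. Two numbers measure how far this has gone.

First, let $\Phi$ map the complement of $K$ conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$, and set
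\[
\rho:=1/|\Phi(0)|\in(0,1).
\]
Second, let $\beta$ be the probability that planar Brownian motion started at the origin reaches the unit circle before it touches $K$. Both numbers depend only on $\kappa$.

In this section $\theta$ denotes either persuasion rate. Let $\mathcal W_L$ be the supremum of $|\theta-\theta'|$ over pairs of models in $\mathcal M$ that generate the same data with $L$ pre-treatment waves.

\begin{theorem}[Width of the Identified Set]\label{t:width}
There are constants $0<c<C<\infty$, depending only on $(\kappa,\eta,j)$, such that for all finite $L\ge2$,
\[
c\,L^{-1}\rho^L\ \le\ \mathcal W_L\ \le\ C\,L^j\rho^L.
\]
If $\kappa<\pi/2$, then $\rho\le\sin\kappa$.
\end{theorem}

Now suppose that we sample $n$ independent histories from each of the two groups. Define the minimax risk
\[
\mathcal R_{n,L}:=\inf_{\widehat\theta}\ \sup_{\mathcal M}\ \Exp|\widehat\theta-\theta|,
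\]
where the expectation is over the sample and the infimum is over all estimators.

\begin{theorem}[Minimax Rate]\label{t:minimax}
We have $\beta>0$ and $1-\kappa\le\beta\le1-\kappa/\pi$. Furthermore:
\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $(\kappa,j)$, such that $\mathcal R_{n,L}\ge cL^{-2}n^{-\beta/2}$ for all $n\ge1$ and all finite $L\ge2$.
\item[(b)] For every $\beta'\in(0,\beta)$ there is $C$, depending only on $(\kappa,\eta,j,\beta')$, with the following property. If $n\ge2$ and $L\ge C\log n$, the estimator of Section~\ref{sec:est} with suitable weights has risk at most $Cn^{-\beta'/2}$ throughout $\mathcal M$.
\end{enumerate}
Consequently, $\mathcal R_{n,L}=n^{-\beta/2+o(1)}$ whenever $L/\log n\to\infty$ and $L=n^{o(1)}$.
\end{theorem}

The ATT is estimable at rate $n^{-1/2}$ for every $\kappa$. Theorem~\ref{t:minimax} gives the additional cost of splitting it into persuasion and backlash. At $\kappa=0.3$, the exponent $\beta/2$ is at least $0.35$. Near $\kappa=\pi$ it is close to zero, so identification there has little practical value. Halving the time between interviews halves $\kappa$.

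\section{Conclusion}\label{sec:concl}

In a panel with stationary Markov attitudes, persuasion and backlash can be separated by continuing lagged dependence to lag zero. When the attitude determines the direction of the reaction, an infinite history achieves this in every model exactly when the bound on the revision rate is below $\pi$ per wave. In the two-valued class $\mathcal M$, one planar set determines both the value of an additional wave and the minimax exponent.

We have not obtained rates for continuously distributed attitudes or for $G_0\ne0$. Nor does the model cover lasting effects of treatment on the state at later horizons, or calendar shocks to the law of motion. These would be natural next steps for applications to election campaigns.

\newpage
\appendix
\renewcommand{\thesection}{S-\arabic{section}}

\section{Proofs of the Results in the Main Text}\label{app}

We use the following classical results.
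\begin{enumerate}
\item[(F1)] \emph{Carlson's theorem} \citep[Section~5.8]{Titchmarsh}. Let $F$ be holomorphic on $\Re u\ge0$, with $|F(u)|\le Ce^{\kappa|u|}$ for some $\kappa<\pi$. If $F$ vanishes at $0,1,2,\ldots$, then $F\equiv0$.
\item[(F2)] \emph{Von Neumann's inequality} \citep{vN}. If $J$ is a contraction on a Hilbert space and $F$ is entire, then $\|F(J)\|\le\max_{\disc}|F|$.
\item[(F3)] \emph{The Bernstein--Walsh and two-constants inequalities} \citep{Ransford}. If $\kappa<\pi$ and $f$ is a complex polynomial of degree at most $D$, then
\[
|f(\lambda)|\le|\Phi(\lambda)|^D\|f\|_K\quad(\lambda\notin K),
\qquad
|f(0)|\le\|f\|_K^{1-\beta}\|f\|_{\disc}^{\beta}.
\]
\end{enumerate}
We work in complex $L^2(\nu)$ and write $\langle g,g'\rangle:=\int gg'\,d\nu$. Since $J$ preserves $\nu$, Jensen's inequality shows that it is a contraction. Unnumbered constants may change from line to line.

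\subsection{Proof of Theorem~\ref{t:id}}

For bounded real functions $\phi_0,\ldots,\phi_m$ and gaps $u_1,\ldots,u_m\ge0$, put
\[
c(u_1,\ldots,u_m):=\Exp\{\phi_0(U_{i0})\phi_1(U_{iu_1})\cdots\phi_m(U_{i,u_1+\cdots+u_m})\}.
\]

\begin{lemma}\label{l:zero}
Let $c$ and $c'$ be two such functions, built from two processes that each satisfy Assumption~\ref{a:markov} with a rate below $\pi$. If they agree whenever all gaps are integers greater than $j$, then they agree on $[0,\infty)^m$.
\end{lemma}

\begin{proof}
The operator $G_0$ is self-adjoint and nonpositive. By the spectral theorem, $e^{uG_0}$ is a contraction for $\Re u\ge0$, is strongly continuous there, and is holomorphic for $\Re u>0$. For real $u\ge0$, the Dyson--Phillips series \citep[Theorem~III.1.10]{EN} gives
\[
P_u=e^{-\kappa u}\sum_{k\ge0}(\kappa u)^k\int_{\Sigma_k}e^{ux_0G_0}Je^{ux_1G_0}\cdots Je^{ux_kG_0}\,dx,
\]
where $\Sigma_k=\{x\ge0:x_0+\cdots+x_k=1\}$ has total measure $1/k!$. The series converges locally uniformly on $\Re u\ge0$. Hence $u\mapsto\langle g,P_ug'\rangle$ extends continuously to that half-plane and holomorphically to its interior, with modulus at most $e^{\kappa|u|}\|g\|\|g'\|$.

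By the Markov property, $c=\langle\phi_0,P_{u_1}\phi_1P_{u_2}\cdots P_{u_m}\phi_m\rangle$, where the intermediate $\phi_l$ act by multiplication. If all gaps but one are fixed in $[0,\infty)$, this has the form $\langle g,P_ug'\rangle$ in the remaining gap.

Fix $u_2,\ldots,u_m$ at integers greater than $j$. Apply (F1) to $u\mapsto(c-c')(u+j+1,u_2,\ldots,u_m)$, using the larger of the two rates. The identity theorem and continuity then give $c=c'$ for every $u_1\ge0$. Now fix any $u_1\ge0$ and repeat the argument for $u_2$. Continuing through $u_m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:id}]
Let $\widetilde Y_{ir}:=Y_{ir}-\mu_{\infty,r}$. Given $U_i$, these variables are independent across waves and have means $(\alpha+\delta_{s,r})(U_{ir})$. So, for $r_1<\cdots<r_m<s$,
\[
\Exp\prod_{l=1}^m\widetilde Y_{ir_l}=\Exp\prod_{l=1}^m\alpha(U_{ir_l}),
\qquad
\Exp\Bigl[\widetilde Y_{it}\prod_{l=1}^m\widetilde Y_{ir_l}\Bigr]
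=\Exp\Bigl[(\alpha+\delta_{s,t})(U_{it})\prod_{l=1}^m\alpha(U_{ir_l})\Bigr].
\]
Since $L=\infty$, every vector of integer gaps greater than $j$ occurs in these expressions. By stationarity and Lemma~\ref{l:zero} at zero gaps, $\Exp A^m$ and $\Exp\{A^m(A+\Delta)\}$ are identified for all $m\ge0$.

A finite signed measure on a bounded interval is determined by its moments. Hence the law of $A$ and the measure $\Exp[\Delta\one\{A\in\cdot\}]$ are identified. The density of the second with respect to the first is $\overline\Delta$.

Since $\TP=\Exp\Delta_+$ and $\att=\Exp\Delta$, Jensen's inequality gives \eqref{eq:bound}. More precisely,
\[
\Exp(\Delta_+\mid A)-\overline\Delta(A)_+=\min\bigl[\Exp(\Delta_+\mid A),\ \Exp\{(-\Delta)_+\mid A\}\bigr].
\]
This vanishes almost surely under Assumption~\ref{a:dir}. Conversely, if it vanishes almost surely, that assumption holds with $\mathcal A=\{\overline\Delta\ge0\}$. Equations \eqref{eq:types}--\eqref{eq:pt} complete part (a).

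For part (b), replace $\widetilde Y_{it}$ by a product over $k$ distinct waves from $t$ onward. The same argument identifies $\Exp\{A^m(A+\Delta)^k\}$ for all $m,k\ge0$. These moments determine the law of the bounded vector $(A,\Delta)$, and therefore $\Exp\Delta_+$.
\end{proof}

\subsection{A Family of Models for the Lower Bounds}\label{app:family}

Fix $q\in(0,1/2]$ and a finite complex measure $\sigma$ on $\disc$ such that
\begin{equation}\label{eq:a}
a_m:=\Re\int z^m\,d\sigma(z)\quad\text{satisfies}\quad\sum_{m\ge0}|a_m|\le\frac12.
\end{equation}
We define a model $\mathsf M(q,\sigma)$ as follows. In each group, half of the units always give the target response, treated or not. The others are \emph{revisers}. A reviser's state is a sequence $\xi=(\xi_0,\xi_1,\ldots)$ of independent Bernoulli$(q)$ variables. At Poisson rate $\kappa$, it is replaced by $(\xi',\xi_0,\xi_1,\ldots)$, where $\xi'$ is a fresh draw. This operation preserves the product law.

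A reviser's untreated threshold is $\xi_0$. Her treated threshold at date $t$ is
\[
\frac12+\sum_{m\ge0}a_m(\xi_m-q)\in[0,1],
\]
and at all other dates $r\ge s$ it is $1/2$. With $\gamma_r=(1+q)/2$, Assumptions~\ref{a:resp}--\ref{a:two} hold with $G_0=0$. Direct calculation gives
\[
\mu_{s,t}=\frac34,\qquad1-\tau=\frac{1-q}2,\qquad
c_2(1)=\frac{(1-q)^2}4+\frac{e^{-\kappa}q(1-q)}2\ge\frac1{16},
\]
so \eqref{eq:class} holds. Since $\Exp\{(1-\xi_0)(\xi_m-q)\}=-q(1-q)\one\{m=0\}$,
\begin{equation}\label{eq:theta}
\theta^{(F)}=\frac12-qa_0,\qquad\theta^{(B)}=\frac{2(1-q)}3\,\theta^{(F)}.
\end{equation}

For finite $L$, put $D:=L+j$ and $X:=(X_1,\ldots,X_D)$, where $X_k:=Y_{i,t-k}(\infty)$. A treated unit's observed history is a function of whether she is a reviser, of $X$, of $Y_{it}$, and of independent fair coins at the other post-treatment dates. In this enlarged record, only a reviser's conditional law of $Y_{it}$ given $X$ depends on $\sigma$. The law of the never-treated histories does not depend on $\sigma$.

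\begin{lemma}\label{l:history}
There are polynomials $Q_X$ of degree at most $D$, not depending on $\sigma$, such that $Q_X(0)=0$ and, among revisers,
\begin{equation}\label{eq:cond}
\Pr(Y_{it}=1\mid X)=\frac12+\Re\int Q_X(\lambda_z)\,d\sigma(z).
\end{equation}
If $q=1/(2D)$, then $\{\Exp|Q_X(\lambda)|^2\}^{1/2}\le C_1D$ among revisers for all $\lambda\in\disc$, where $C_1$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $\xi$ be the state at date $t$, and let $N_k$ count the revisions in $(t-k,t]$. The counts are independent of $\xi$, and $X_k=\xi_{N_k}$. Put $I_1:=1$ and $I_k:=\one\{N_k>N_{k-1}\}$ for $k\ge2$. Given the counts and $X$, every coordinate of $\xi$ with index outside $\{N_1,\ldots,N_D\}$ has mean $q$. Therefore
\begin{equation}\label{eq:cond2}
\Pr(Y_{it}=1\mid X)-\frac12=\sum_{k=1}^D(X_k-q)\,\Exp(a_{N_k}I_k\mid X).
\end{equation}

Write $\omega:=e^{-\kappa}$, $p(1):=q$, $p(0):=1-q$, and
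\[
T_\lambda(x,x'):=\omega\one\{x=x'\}+(\lambda-\omega)p(x').
\]
If $N_k=N_{k-1}$, then $X_k=X_{k-1}$, and otherwise $X_k$ is a fresh draw. Hence $X$ is a Markov chain with transition matrix $T_1$. Given $X$, the variables $N_1,N_2-N_1,\ldots$ are independent. For $k\ge2$ they satisfy
\begin{gather*}
\Exp(z^{N_1}\mid X)=\lambda_z,\qquad
\Exp(z^{N_k-N_{k-1}}\mid X)=\frac{T_{\lambda_z}(X_{k-1},X_k)}{T_1(X_{k-1},X_k)},\\
\Exp(z^{N_k-N_{k-1}}I_k\mid X)=\frac{(\lambda_z-\omega)p(X_k)}{T_1(X_{k-1},X_k)}.
\end{gather*}
Substituting \eqref{eq:a} into \eqref{eq:cond2} gives \eqref{eq:cond} with
\[
Q_X(\lambda):=\lambda(X_1-q)+\lambda\sum_{k=2}^D(X_k-q)\frac{(\lambda-\omega)p(X_k)}{T_1(X_{k-1},X_k)}
\prod_{l=2}^{k-1}\frac{T_\lambda(X_{l-1},X_l)}{T_1(X_{l-1},X_l)}.
\]
This polynomial has degree at most $D$ and no constant term.

For the bound, fix $\lambda\in\disc$ and let $H(x,x'):=|T_\lambda(x,x')|^2/T_1(x,x')$. We have $T_\lambda(x,x)=\omega\{1-p(x)\}+\lambda p(x)$, so $|T_\lambda(x,x)|\le T_1(x,x)$. It follows that
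\[
H(0,0)\le1,\qquad H(0,1)\le\frac{4q}{1-\omega},\qquad H(1,0)\le\frac4{1-\omega},\qquad H(1,1)\le\frac{1+\omega}2.
\]
The vector $v:=(1,\,8/(1-\omega)^2)^\top$ therefore satisfies $Hv\le(1+Cq)v$ coordinatewise. The product in the $k$th term of $Q_X$ has mean squared modulus
\[
p^\top H^{k-2}(1,1)^\top\le\frac{8(1+Cq)^D}{(1-\omega)^2},
\]
which is bounded in $D$ when $q=1/(2D)$. The remaining factors together have modulus at most $2/(1-\omega)$. Minkowski's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:pi}}

\begin{proof}
Since the class of models grows with $\kappa$, we may take $\kappa=\pi$. Let $q=1/2$ and define $\sigma$ by
\[
\int g\,d\sigma:=\frac1{4\pi}\int_{-1}^1g(\mathrm ix)(1+e^{\mathrm i\pi x})\,dx.
\]
On this interval, $|1+e^{\mathrm i\pi x}|=2\cos(\pi x/2)\le\pi(1-|x|)$. Hence
\[
\sum_m|a_m|\le\frac1{4\pi}\int_{-1}^1\frac{|1+e^{\mathrm i\pi x}|}{1-|x|}\,dx\le\frac12.
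\]
Also $a_0=1/(2\pi)$. For every integer $k\ge1$,
\[
\int\lambda_z^k\,d\sigma(z)=\frac{e^{-\pi k}}{4\pi}\int_{-1}^1\{e^{\mathrm i\pi kx}+e^{\mathrm i\pi(k+1)x}\}\,dx=0.
\]
Since $Q_X(0)=0$, the integral in \eqref{eq:cond} vanishes for every $D$. Thus the observed histories in $\mathsf M(1/2,\sigma)$ and $\mathsf M(1/2,-\sigma)$ have the same finite-dimensional distributions, and hence the same law. Equation \eqref{eq:theta} gives the rates, and $\mu_{s,t}=\tau=3/4$.
\end{proof}

\subsection{Proof of Corollary~\ref{c:score}}

\begin{proof}
Let $F_v$ be the distribution function of $v(U_{ir})$. The rank of $W_{ir}(\infty)$ is $Z_{ir}=F_v\{v(U_{ir})\}$. It is the same function of the state at every date, and it is observed for $r<s$. Lemma~\ref{l:zero} with one gap identifies $\Exp[g(Z_{it})g'\{W_{it}(s)\}]$ for all bounded measurable $g$ and $g'$. This proves the first claim. The event $\{W_{it}(\infty)>w\}$ is an upper tail event for $v(U_{it})$ and has probability $\tau$. It therefore equals $\{Z_{it}>1-\tau\}$ almost surely, which proves the second claim.
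\end{proof}

\subsection{Proof of Theorem~\ref{t:formula}}

\begin{proof}
Since $c_2(1)\ne0$, the function $\dot\alpha$ is not almost surely zero. It takes two values $-x$ and $y$ with $x,y>0$, so $\dot\alpha^2=(y-x)\dot\alpha+xy$. This gives $c_2(0)=xy$ and $c_3(0)=(y-x)c_2(1)$. Hence $d=y-x$ and $b=x+y$.

The indicator of $\{A=\underline a\}$ is $\{y-\dot\alpha(U_{it})\}/b$. By Assumption~\ref{a:two},
\[
\TP=\Exp[\Delta\one\{A=\underline a\}]=\frac{y\,\att-\operatorname{Cov}(A,\Delta)}b.
\]
Since $y=(b+d)/2$ and $\operatorname{Cov}(A,\Delta)=c_1(0)-c_2(0)$, this is \eqref{eq:TP}.

Next, $c_l(u)=\langle\dot\alpha,P_ug_l\rangle$, where
\[
g_1:=\alpha+\delta_{s,t}-\Exp(A+\Delta),\qquad g_2:=\dot\alpha,\qquad g_3:=\dot\alpha\cdot P_1\dot\alpha.
\]
A variable confined to an interval of length one has variance at most $1/4$, and $|P_1\dot\alpha|\le1$. So $\dot\alpha$ and each $g_l$ have norm at most $1/2$. The left side of \eqref{eq:bias} equals $|\langle\dot\alpha,f(P_1)g_l\rangle|$. When $G_0=0$, we have $P_1=e^{\kappa(J-I)}$, and (F2) gives $\|f(P_1)\|\le\|f\|_K$. This proves \eqref{eq:bias}.

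For the last claim, the maximum principle reduces the problem to showing that $|1-e^{x+\mathrm iy}\cos\kappa|\le\sin\kappa$ for real $x,y$ with $x^2+y^2=\kappa^2$. After squaring, this is equivalent to $\cos\kappa\cosh x\le\cos y$. That inequality holds because
\[
\log\cos y-\log\cos\kappa=\int_{|y|}^\kappa\tan u\,du\ge\frac{\kappa^2-y^2}2=\frac{x^2}2\ge\log\cosh x.\qedhere
\]
\end{proof}

\subsection{Two Lemmas on Polynomials}

From now on $\kappa<\pi$. The first lemma adapts the classical construction of Faber polynomials.

\begin{lemma}\label{l:weights}
\textup{(a)} For all large $m$, there is a weight polynomial of degree at most $m+j$ with $\|f\|_K\le Cm^j\rho^m$.

\textup{(b)} Let $\beta'<\beta$. For all large $n$, there is a weight polynomial of degree at most $C\log n$ with
\[
\|f\|_K+n^{-1/2}\sum_k|w_k|\le Cn^{-\beta'/2}.
\]
The constants depend only on $\kappa$, $j$, and, in part \textup{(b)}, $\beta'$.
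\end{lemma}

\begin{proof}
For $1<R\le\infty$, let $\Omega_R:=\{|\lambda|<R\}\setminus K$. If $R=\infty$, put $\Psi:=\Phi$. If $R<\infty$, let $\Psi$ map $\Omega_R$ conformally onto an annulus $\{1<|w|<M\}$, with $|\Psi|=1$ on $\partial K$. The boundary curves are analytic, so by reflection $\Psi$ extends conformally across them.

Choose $\varrho<1$ so close to one that the level set $\Gamma=\{|\Psi|=\varrho\}$ of this extension is a Jordan curve in the interior of $K$. Orient it counterclockwise. Outside $\Gamma$, define
\[
F_m(\lambda):=\Psi(\lambda)^m+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Psi(\zeta)^m}{\zeta-\lambda}\,d\zeta.
\]
By Cauchy's formula, $F_m(\lambda)$ equals the Cauchy integral of $\Psi^m$ over any circle in $\Omega_R$ that surrounds both $K$ and $\lambda$. Hence $F_m$ extends holomorphically to $\{|\lambda|<R\}$. Moreover, $|F_m-\Psi^m|\le C\varrho^m$ on the closure of $\Omega_R$. In particular, $\|F_m\|_K\le C$ by the maximum principle.

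Since $|\Psi(0)|>1$, we have $|F_m|\ge c|\Psi(0)|^m$ on $\{|\lambda|\le1/m\}$ for large $m$. Let $V_m$ be the Taylor polynomial of $1/F_m$ at zero through order $j$. By Cauchy's estimates, its coefficients have modulus at most $Cm^j|\Psi(0)|^{-m}$. Thus $f_m:=F_mV_m$ satisfies
\begin{equation}\label{eq:fm}
f_m(\lambda)=1+O(\lambda^{j+1}),\qquad\|f_m\|_K\le Cm^j|\Psi(0)|^{-m}.
\end{equation}
Replace $f_m(\lambda)$ by $\{f_m(\lambda)+\overline{f_m(\bar\lambda)}\}/2$. This makes the coefficients real. It does not increase the maximum modulus on $K$ or on circles about zero, since these sets are symmetric under conjugation.

If $R=\infty$, then $F_m$ is entire and grows like $|\lambda|^m$, so it is a polynomial of degree $m$. This proves (a).

If $R<\infty$, the function $\log|\Psi|/\log M$ is harmonic on $\Omega_R$, with boundary values zero and one. So $|\Psi(0)|=M^{\beta_R}$, where $\beta_R$ is the probability that Brownian motion from zero reaches the circle of radius $R$ before $K$. As $R\downarrow1$, the hitting time of that circle decreases almost surely to that of the unit circle. Hence $\beta_R\to\beta$, and we fix $R$ with $\beta_R>\beta'$.

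On the circle of radius $R$, we have $|f_m|\le Cm^jM^{m(1-\beta_R)}$. The $k$th Taylor coefficient of $f_m$ is bounded by $R^{-k}$ times this quantity. Truncate $f_m$ at degree $\lceil m\log M/\log R\rceil$. The discarded tail is at most $Cm^jM^{-m\beta_R}$ on $\disc$. By \eqref{eq:fm}, the result is a weight polynomial with
\[
\|f\|_K\le Cm^jM^{-m\beta_R},\qquad\sum_k|w_k|\le Cm^jM^{m(1-\beta_R)}.
\]
Taking $m=\lceil\log n/(2\log M)\rceil$ proves (b).
\end{proof}

The second lemma will ensure the summability required in \eqref{eq:a}. Let $K(x):=\{\lambda_z:|z|\le x\}$ and $r_D:=1-1/(2D)$.

\begin{lemma}\label{l:shrink}
There is $C_0\ge1$, depending only on $\kappa$, such that $\|f\|_K\le C_0\|f\|_{K(r_D)}$ for every $D\ge1$ and every complex polynomial $f$ of degree at most $D$.
\end{lemma}

\begin{proof}
Assume $f\ne0$. By (F3), $\|f\|_{K(2)}\le C^D\|f\|_K$ for some $C\ge1$. By Hadamard's three-circles theorem, $\log\|f\|_{K(x)}$ is convex in $\log x$. Since $\log(1/r_D)\le1/D$,
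\[
\log\frac{\|f\|_K}{\|f\|_{K(r_D)}}\le\frac{\log(1/r_D)}{\log2}\,\log\frac{\|f\|_{K(2)}}{\|f\|_K}\le\frac{\log C}{\log2}.\qedhere
\]
\end{proof}

If $\sigma_1$ is a complex measure on $\{|z|\le r_D\}$ with total variation at most one, then $\sigma=\sigma_1/(4D)$ satisfies \eqref{eq:a}, because $\sum_mr_D^m=2D$. Both lower bounds use measures of this form.

\subsection{Proof of Theorem~\ref{t:width}}

\begin{proof}
For the upper bound, take two models in $\mathcal M$ that generate the same data. They agree on $c_2(1)$, $\mu_{s,t}$, and $\tau$, and on $c_l(k)$ for $j<k\le L-2$. For large $L$, use Lemma~\ref{l:weights}(a) with $m=L-2-j$. By \eqref{eq:bias}, their values of each $c_l(0)$ differ by at most $CL^j\rho^L$. The bound follows because $\theta$ is Lipschitz on $\Theta$. Since $\mathcal W_L\le1$, the remaining values of $L$ are covered by enlarging $C$.

For the lower bound, let $D=L+j$. By (F3) and Lemma~\ref{l:shrink}, every polynomial of degree at most $D$ satisfies
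\[
C_0^{-1}\rho^D|f(0)|\le\max_{|z|\le r_D}|f(\lambda_z)|.
\]
The Hahn--Banach and Riesz representation theorems give a complex measure $\sigma_1$ on $\{|z|\le r_D\}$, of total variation at most one, such that
\[
\int f(\lambda_z)\,d\sigma_1(z)=C_0^{-1}\rho^Df(0)
\]
for all these polynomials. Put $\sigma:=\sigma_1/(4D)$. Taking $f=Q_X$ shows that the integral in \eqref{eq:cond} vanishes. So $\mathsf M(1/2,\sigma)$ and $\mathsf M(1/2,0)$ generate the same data. Taking $f=1$ gives $a_0=\rho^D/(4C_0D)$. By \eqref{eq:theta}, each rate differs between the two models by at least $a_0/6$, which proves the bound.

Finally, let $\kappa<\pi/2$ and $f(\lambda)=1-\lambda e^\kappa\cos\kappa$. Then (F3) and Theorem~\ref{t:formula} give $\rho\le\|f\|_K\le\sin\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:minimax}}

\begin{proof}
\emph{Bounds on $\beta$.} The negative real axis and the origin avoid the compact set $K$. Brownian motion has positive probability of leaving the unit disc through a thin tube around that axis, so $\beta>0$. Next, $K$ contains the arc $\{e^{-\kappa+\mathrm iy}:|y|\le\kappa\}$. The first point at which the motion hits the circle of radius $e^{-\kappa}$ is uniformly distributed, so $1-\beta\ge\kappa/\pi$.

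For the remaining inequality, lift the motion to the upper half-plane through $\lambda=e^{\mathrm i\zeta}$. The unit circle lifts to the real axis. The set $K$ lifts to the discs $\mathcal B+2\pi m$, $m\in\mathbb Z$, where $\mathcal B=\{|\zeta-\mathrm i\kappa|\le\kappa\}$. The function
\[
\zeta\mapsto\pi\kappa\coth(\pi\kappa/\zeta)=\zeta+O(1/\zeta)
\]
maps the half-plane minus $\mathcal B$ conformally onto the half-plane, and it sends the boundary of $\mathcal B$ to $[-\pi\kappa,\pi\kappa]$. By the Poisson formula, the probability of hitting $\mathcal B$ before the real axis from $\zeta$ is $\{2\kappa+o(1)\}\Im\zeta/|\zeta|^2$, uniformly as $\Im\zeta\to\infty$. Start at $\zeta=\mathrm iy$, which corresponds to $\lambda=e^{-y}\to0$, and take a union bound over the discs. The hitting probability of $K$ is continuous at the origin, so
\[
1-\beta\le\lim_{y\to\infty}2\kappa\sum_{m\in\mathbb Z}\frac y{y^2+4\pi^2m^2}=\kappa.
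\]

\emph{Part (a).} Let $D=L+j$, $q=1/(2D)$, and $h=h_0n^{-1/2}$. Here $h_0>0$ is chosen so that $h_0C_1\le1$ and $h_0^{1-\beta}\le1/(2C_0)$. By (F3) and Lemma~\ref{l:shrink}, every polynomial of degree at most $D$ satisfies
\[
h^\beta|f(0)|\le\|f\|_K^{1-\beta}(h\|f\|_\disc)^\beta\le C_0\max\{\|f\|_{K(r_D)},\ h\|f\|_\disc\}.
\]
Apply the Hahn--Banach and Riesz theorems on the disjoint union of $\{|z|\le r_D\}$ and $\disc$. We obtain measures $\sigma_1$ and $\sigma_2$ on these two sets, each of total variation at most one, such that
\begin{equation}\label{eq:dual}
C_0^{-1}h^\beta f(0)=\int f(\lambda_z)\,d\sigma_1(z)+h\int f(\lambda)\,d\sigma_2(\lambda)
\end{equation}
for all these polynomials. Put $\sigma:=\sigma_1/(4D)$, and compare $\mathsf M(q,\sigma)$ with $\mathsf M(q,0)$.

Taking $f=1$ in \eqref{eq:dual} gives
\[
a_0\ge\frac{h^\beta/C_0-h}{4D}\ge\frac{h^\beta}{8C_0D}.
\]
By \eqref{eq:theta}, each rate differs between the two models by at least $qa_0/3\ge h^\beta/(48C_0D^2)$.

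Taking $f=Q_X$ in \eqref{eq:dual} gives, for a reviser in $\mathsf M(q,\sigma)$,
\[
\Pr(Y_{it}=1\mid X)-\frac12=-\frac h{4D}\,\Re\int Q_X(\lambda)\,d\sigma_2(\lambda).
\]
By Lemma~\ref{l:history} and Minkowski's inequality, the right side has $L^2$ norm at most $C_1h/4$. In $\mathsf M(q,0)$ the conditional probability is $1/2$. So the chi-squared divergence between the enlarged records of one treated unit is at most $4(C_1h/4)^2\le1/(4n)$.

For the whole sample, the divergence is at most $e^{1/4}-1<1$. The total variation distance is therefore at most $1/2$, and passing to the observed histories cannot increase it. For any estimator, the two risks sum to at least $|\theta-\theta'|$ times one minus this distance. Hence
\[
\mathcal R_{n,L}\ge\frac{h^\beta}{192\,C_0D^2}\ge cL^{-2}n^{-\beta/2}.
\]

\emph{Part (b).} Each sample moment used by the estimator is a fixed polynomial in at most seven sample means of binary variables. Its mean absolute error is thus at most $Cn^{-1/2}$, uniformly in the lag and the model. By \eqref{eq:bias},
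\[
\Exp\|\widehat\vartheta-\vartheta\|\le C\Bigl\{\|f\|_K+n^{-1/2}\Bigl(1+\sum_k|w_k|\Bigr)\Bigr\}.
\]
Moving $\widehat\vartheta$ to a nearest point of $\Theta$ at most doubles its distance from $\vartheta$, and $\theta$ is Lipschitz on $\Theta$. For large $n$, use the weights of Lemma~\ref{l:weights}(b). Their degree is at most $L-2$ once the constant in $L\ge C\log n$ is large enough, and they give the stated risk. For the remaining values of $n$, take $f=1$ and enlarge $C$, which is possible because the estimator is bounded. The last assertion of the theorem follows from (a) and (b).
\end{proof}

\end{document}
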